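# Rolling window estimation without loss of information: the sharp range of window sizes in state space models

Claude

*Autonomous unpublished manuscript*

## Abstract

Gradual structural change in a state space model is often studied through the posterior means from a rolling window. This paper determines when those means retain all the information about the change. The model is assumed to be smooth, identified and geometrically ergodic, with a positive transition density and a state space that need not be compact. Its parameter follows a Hölder path of exponent $\beta\in(1/2,1]$ over $n$ periods. For window size $n^\gamma$, one rounded posterior mean per turnover of the window is shown to be asymptotically sufficient, in Le Cam's sense, if
$$\frac1{4\beta+2}<\gamma<1-\frac1{2\beta}.$$
Neither exponent can be improved over this class of models. The proof also shows that, for every such $\beta$, the full data are asymptotically equivalent to the path observed in Gaussian white noise, after an isometric embedding of the Fisher metric. The assumptions are verified for the realized stochastic volatility model with leverage.

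**Keywords:** Asymptotic sufficiency; Gaussian coupling; Le Cam distance; Rolling window estimation; State space model; Stochastic volatility; Structural change

## 1 Introduction

The parameters of an economic time series are seldom constant over a long sample. A common response is to fit a constant parameter model to the latest $L$ observations and move the window. Awaya and Omori (2018) developed a particle method for this computation in nonlinear, non-Gaussian state space models. They used the resulting posterior summaries to describe how stock market volatility changed after 2008.

This practice raises a statistical question. The fitted model ignores drift inside the window, and a posterior mean is not sufficient even for a constant parameter. Does the sequence of means still contain everything that the data say about the change, and for which $L$?

Le Cam's (1986) comparison of experiments makes the question precise. Following Brown and Low (1996), Grama and Nussbaum (2002a) proved equivalence with white noise for independent observations whose scalar parameter has smoothness above $1/2$. Results for dependent data cover nonparametric autoregression (Grama and Neumann (2006)), volatility under Gaussian noise (Reiß (2011)) and locally stationary Gaussian series (Butucea et al. (2024)). Müller and Petalas (2010) obtained a Gaussian reduction of general time series models with parameter variation of order $n^{-1/2}$. The classical likelihood theory of hidden Markov models (Bickel et al. (1998), Douc et al. (2004)) concerns a constant parameter.

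Our results differ from these in two ways. (1) We obtain the white noise approximation for a general class of latent state models, with a vector parameter that moves by an amount of order one. (2) We find the window exponents for which rolling posterior means lose nothing. For Lipschitz paths the window must lie between $n^{1/6}$ and $n^{1/2}$. The familiar size $n^{2/3}$, which balances bias and variance at one date, is too long. Thus a short window followed by further processing can match any procedure based on the full data, while a window of the familiar size in general cannot.

Section 2 gives the model and an example of information loss. Section 3 states the theorems and constructs the transformations between experiments, which Section 4 justifies. Section 5 treats two examples and Section 6 concludes. The remaining proofs are in the Appendix.

## 2 Rolling window estimation under gradual structural change

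### 2.1 State space model with a drifting parameter

Let $\alpha_t$ be the state and $y_t$ the observation, both in standard Borel spaces. The pair $w_t=(\alpha_t,y_t)$ is a Markov chain. With respect to a product reference measure, its transition into time $t$ has density $q_{\theta_t}$, where
$$q_\theta(w,w')=f_\theta(\alpha'\mid\alpha,y)\,g_\theta(y'\mid\alpha').$$
The dependence of $f_\theta$ on $y$ allows for leverage. The parameter set $\Theta\subset\mathbb R^d$ is bounded, open and convex. We assume the following for some finite measurable $V\ge1$, uniformly in $\theta\in\Theta$.

- **(C1)** For every $v$, $q_\theta$ is bounded away from $0$ and $\infty$ on $\{V\le v\}\times\{V\le v\}$.
- **(C2)** $\int q_\theta(w,w')V(w')\,dw'\le\lambda V(w)+b$, with $0<\lambda<1$.
- **(C3)** $q_\theta$ is infinitely differentiable in $\theta$. For each derivative $\partial$ of positive order and each $p<\infty$, $|\partial\log q_\theta(w,w')|^p\le C_{\partial,p}\{V(w)+V(w')\}$.
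- **(C4)** Some vector function $\psi$ of a fixed number of consecutive observations has bounded moments of every order under the stationary laws $P_\theta$. Its mean $m(\theta)=E_\theta\psi$ satisfies $|m(\theta)-m(\theta')|\ge c|\theta-\theta'|$.

Fix a point $w_*$. Let $p^{(k)}$ be the density of $y_{t-k:t}$ when the chain starts from $w_*$ at time $t-2k$. The Fisher information per observation is
$$I(\theta)=\lim_{k\to\infty}I_k(\theta),\qquad I_k(\theta)=\operatorname{Cov}_{p_\theta^{(k)}}\big[\nabla_\theta\log p^{(k)}_\theta(y_t\mid y_{t-k:t-1})\big].$$
Lemma 4.3 shows that it exists and is smooth and positive definite.

Fix a compact convex set $\Theta_0\subset\Theta$ and $C_0>0$. The unknown path belongs to
$$\mathcal F_\beta=\{\vartheta:[0,1]\to\Theta_0:\ |\vartheta(u)-\vartheta(u')|\le C_0|u-u'|^\beta\}.$$
We set $\theta_t=\vartheta(t/n)$, with $\theta_t=\vartheta(0)$ for $t\le0$. The experiment of observing $y_{1:n}$ is denoted by $\mathcal E_n$.

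### 2.2 Rolling posterior means

Let the prior density $\pi$ be Lipschitz and bounded away from zero on $\Theta$. The rolling posterior mean uses the stationary likelihood $p_\theta$:
$$\bar\theta_t=\frac{\int\theta\,p_\theta(y_{t-L+1:t})\pi(\theta)\,d\theta}{\int p_\theta(y_{t-L+1:t})\pi(\theta)\,d\theta},\qquad L=\lfloor n^\gamma\rfloor,\quad 0<\gamma<1.$$
Put $K=\lceil(\log n)^2\rceil$ and $s=L+K$. For $1\le i\le n/s$, let $T_i$ be $\bar\theta_{is}$ rounded to the grid $L^{-1}\mathbb Z^d$. The experiment of observing only the $T_i$ is denoted by $\mathcal R_n$. It occupies $O(nL^{-1}\log n)$ bits, so the data cannot be hidden in its digits.

For experiments $\mathcal A=(P_\vartheta)$ and $\mathcal B=(Q_\vartheta)$, define
$$\delta(\mathcal A,\mathcal B)=\inf_{\mathsf K}\sup_{\vartheta\in\mathcal F_\beta}\mathrm{TV}(P_\vartheta\mathsf K,Q_\vartheta),\qquad \Delta(\mathcal A,\mathcal B)=\max\{\delta(\mathcal A,\mathcal B),\delta(\mathcal B,\mathcal A)\},$$
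where $\mathsf K$ ranges over Markov kernels. The $T_i$ are *asymptotically sufficient* if $\delta(\mathcal R_n,\mathcal E_n)\to0$. Every test, confidence band or estimator based on the data is then matched by a randomized one based on the $T_i$, uniformly over paths and losses in $[0,1]$.

### 2.3 Information loss problem

**Example 1.** Let $y_t=\alpha_t+\epsilon_t$ and $\alpha_t=\theta_t+\eta_t$, with independent standard normal errors and $\Theta_0=[-1,1]$. The rolling posterior depends only on the window sum. Compare $\vartheta\equiv0$ with
$$\vartheta(u)=c(L/n)^\beta\sin(2\pi nu/L),$$
which is in $\mathcal F_\beta$ for small $c$. The sine sums to zero over every window, so $(\bar\theta_t)_{L\le t\le n}$ has the same law under both paths. However, $\sum_t\theta_t^2\asymp n(L/n)^{2\beta}$. The two laws of $y_{1:n}$ therefore stay apart in total variation when $\gamma\ge1-1/(2\beta)$.

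Short windows lose information for another reason. An efficient estimate typically discards a bounded amount of Fisher information (Efron (1975)), and this loss recurs in every window.

## 3 Sufficiency through Gaussian approximation

### 3.1 Main results

**Theorem 3.1.** *Assume (C1)–(C4), $1/2<\beta\le1$, and a prior as in Section 2.2. If*
$$\frac1{4\beta+2}<\gamma<1-\frac1{2\beta},\tag{1}$$
*then $\Delta(\mathcal R_n,\mathcal E_n)=O(n^{-c})$ for some $c>0$. In particular, the whole sequence $(\bar\theta_t)$ is also asymptotically sufficient.*

**Theorem 3.2.** *Let $1/2<\beta\le1$. Each of the following holds in some model satisfying (C1)–(C4), with a uniform prior.*

*(a) If $\gamma<1/(4\beta+2)$, then $\delta(\mathcal R_n,\mathcal E_n)\to1$.*

*(b) If $\gamma\ge1-1/(2\beta)$, then even the unrounded sequence $(\bar\theta_t)_{L\le t\le n}$ is not asymptotically sufficient.*

Part (b) is Example 1, and part (a) is proved in Appendix A.9. The range (1) is nonempty exactly when $\beta>(1+\sqrt{17})/8\approx0.64$.

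By Nash (1956), every smooth Riemannian manifold has a smooth isometric embedding in a Euclidean space. Fix such an embedding $\Gamma$ of $(\Theta,I)$, so that $D\Gamma^\top D\Gamma=I$. For $d=1$ one can take $\Gamma=\int\sqrt I$. Let $\mathcal G_n$ be the experiment of observing
$$dZ(t)=\Gamma(\vartheta(t/n))\,dt+dB(t),\qquad0\le t\le n,$$
where $B$ is a standard Brownian motion.

**Theorem 3.3.** *Assume (C1)–(C4) and $1/2<\beta\le1$. Then $\Delta(\mathcal E_n,\mathcal G_n)=O(n^{-c})$ for some $c>0$.*

The latent structure thus affects inference on the path only through $I$.

*Remark 1.* Theorem 3.3 fails at $\beta=1/2$ unless $\Theta_0$ is a point, as in Brown and Zhang (1998). For a small vector $v$, the paths $\theta$ and $\theta+v\operatorname{dist}(u,n^{-1}\mathbb Z)^{1/2}$ give the same law to the data. Their drifts remain separated in $L^2[0,n]$.

### 3.2 Forward and backward block transformations

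We prove Theorems 3.1 and 3.3 together by comparing both $\mathcal E_n$ and $\mathcal R_n$ with $\mathcal G_n$. Below, "data" means the $y_t$ in the *full case* and the $T_i$ in the *rolling case*.

Let $a=\beta/(2\beta+1)>1/4$. Choose $\varepsilon>0$ with $1-4a+8\varepsilon<0$. In the rolling case require also $1-2a+4\varepsilon<2\gamma$, which (1) permits. Set
$$r=n^{-a+\varepsilon},\qquad \ell\asymp n^{2a-4\varepsilon},\qquad n_0\asymp n^{2a-\varepsilon}.$$
Take $n_0$ to be a multiple of $\ell$ and, in the rolling case, $\ell$ to be a multiple of $s$. Divide time into blocks of length $\ell$.

Write $D$ for the data in a block and $y^-$ for the $K$ observations preceding it. In the first block, and throughout the rolling case, $y^-$ is empty. Proposition 4.1 will provide a joint law $P_\theta^\circ$ for $y^-$, $D$ and the increments of $Z$ on the block. Its parameter $\theta$ is chosen by a *pilot* estimate, rounded to a fixed maximal $r$-separated subset of $\Theta_0$.

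**(A1) Forward transformation, from the data to $Z$**

*Step 1.* For each block after time $n_0$, compute a pilot $\hat\theta$ from the data of the preceding $n_0$ periods. Draw the increments of $Z$ from $P^\circ_{\hat\theta}(\cdot\mid y^-,D)$.

*Step 2.* Transform the blocks in $(0,n_0]$ in the same way, using a pilot computed from $Z(2n_0)-Z(n_0)$.

**(A2) Backward transformation, from $Z$ to the data**

*Step 1.* Using the pilot from $Z(2n_0)-Z(n_0)$, draw the blocks in $(0,n_0]$ successively from $P^\circ_{\hat\theta}(\cdot\mid y^-,Z)$.

*Step 2.* Continue after time $n_0$, computing each pilot from the data generated for the preceding $n_0$ periods.

A pilot is obtained by minimizing over $\Theta_0$, to within $1/n$, the distance between an average and its expectation under a constant parameter. The average is that of $\psi$, that of the $T_i$, or $\{Z(2n_0)-Z(n_0)\}/n_0$, as appropriate.

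## 4 Theoretical justification

A deterministic quantity is *negligible* if it is $O(n^{-j})$ for every $j$. An event is *overwhelming* if its complement has negligible probability. We write $\xi\prec b$, or $\xi=O_\prec(b)$, if $\{|\xi|\le n^\kappa b\}$ is overwhelming for every $\kappa>0$. Such bounds $b$ always lie between fixed powers of $n$. A random $\xi$ is negligible if $\xi\prec n^{-j}$ for every $j$.

Estimates are uniform over times and parameter sequences, with centres of expansions in a compact subset of $\Theta$. Constants may change between occurrences, and $c_*$ denotes a nonrandom centring that may depend on $n$ and the parameters.

### 4.1 Forgetting and local scores

**Lemma 4.1.** *For every sequence $(\theta_t)$ in $\Theta$, the two-sided chain has a unique law with $\sup_tEV(w_t)<\infty$. Moreover:*

*(a) $(w_u)_{u\le t}$ and $(w_u)_{u\ge t+k}$ are independent up to $Ce^{-ck}$ in total variation. Starting from $w_*$ at time $t$ changes the law of the latter by at most $Ce^{-ck}$.*

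*(b) Given $y_{t+1:t+k}$, the sequences $(w_u)_{u\le t}$ and $(w_u)_{u>t+k}$ are conditionally independent up to $Ce^{-ck}$ in expected total variation.*

*Proof.* See Appendix A.1.

Since $e^{-cK}$ is negligible, dependence beyond lag $K$ can be ignored. We use three elementary facts.

- **(F1)** If two laws are at negligible total variation distance, their log density ratio is negligible.
- **(F2)** If $\xi\prec b$ and $|\xi|\le n^C$, then any conditional expectation of $\xi$ is $O_\prec(b)$.
- **(F3)** Suppose $R_t\prec b$ for $t\le k\le n$. If the $R_t$ are independent, or each is a function of $w_{t-K:t}$, then $\sum_tR_t-c_*\prec b\sqrt k$. When their second moments are polynomially bounded, $c_*$ may be the mean.

The first two follow from Markov's inequality. For (F3), truncate, split the times into residue classes modulo $2K$, and apply Lemma 4.1(a) and Hoeffding's inequality. A median serves as $c_*$.

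**Lemma 4.2.** *Start the chain from $w_*$ at time $t_0$. Let $p_u$, $0\le u\le1$, be the density of some of the variables in $(t_0,t_1]$ under parameters $\theta_t+uh_t\in\Theta$. Suppose $\sum_t|h_t|^2\le\eta^2$ with $\eta\le n^{-c}$. Then the same events are overwhelming under $p_0$ and $p_1$, and*
$$\dot p_0/p_0\prec\eta,\qquad\log(p_1/p_0)=\dot p_0/p_0+O_\prec(\eta^2).$$

*Proof.* See Appendix A.2.

By Lemma 4.1(a), the assertion about events and the bound $\log(p_1/p_0)\prec\eta$ also hold for two-sided laws, for variables at times from $t_0+K$ onward. We call this *transfer*.

Write $p^*=p^{(K)}$. For $K<k\le n$ define the probability density
$$\tilde p(y_{1:k})=p^*(y_{1:K})\prod_{t=K+1}^kp^*(y_t\mid y_{t-K:t-1}),$$
whose first factor is a marginal of $p^*(y_{1:K+1})$. At a constant parameter $\theta$, denote the scores of the factors by $U_{1:K}$ and $U_t$, and their sum by $S$. A bar on $U_t$ or $S$ means that values of norm above $n$ are replaced by zero.

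**Lemma 4.3.** *(a) For every parameter sequence, the density of $y_{1:k}$ is at negligible total variation distance from $\tilde p$.*

*(b) Under $P_\theta$, $U_t\prec1$. Suppose $|h|\le\rho$ and $|\theta_u-\theta-h|\le\tau$ for $t-2K\le u\le t$, where $\rho,\tau\le n^{-c}$. Then*
$$\log\frac{p^*_{(\theta_u)}(y_t\mid y_{t-K:t-1})}{p^*_\theta(y_t\mid y_{t-K:t-1})}=h\cdot U_t+O_\prec(\rho^2+\tau).$$
*The corresponding statements hold for the first factor.*

*(c) $I$ exists and is smooth and positive definite. The difference $E_\theta\bar U_t\bar U_t^\top-I(\theta)$ is negligible. So is $E_\theta[\bar U_tF]$, uniformly over functions $F$ of $y_{t-n:t-1}$ with $|F|\le1$.*

*(d) Under $P_\theta$, $S\prec\sqrt k$. For every $\kappa>0$, $E\bar S=O(n^\kappa)$ and $E\bar S\bar S^\top=kI(\theta)+O(n^\kappa)$. For $|h|\le n^{-3}$,*
$$p_{\theta+h}(y_{1:k})/p_\theta(y_{1:k})=1+h\cdot S+O_\prec(n^{-5}).\tag{2}$$

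*Proof.* See Appendix A.3.

The next lemma shows that a posterior mean determines its window's score up to $O_\prec(1)$, although the score has size $\sqrt L$.

**Lemma 4.4.** *Let $\theta\in\Theta_0$, and let $T$ be the rounded posterior mean computed from $y_{1:L}$. Under $P_\theta$,*
$$L\,I(\theta)(T-\theta)=S+O_\prec(1).$$

*Proof.* See Appendix A.4.

### 4.2 Gaussian coupling

The transformations cannot depend on $\vartheta$, so one coupling must serve for all weighted sums of scores. For $N$ a power of two and $h_1,\dots,h_N\in\mathbb R^d$, put
$$\|h\|_*^2=\max_k|h_k|^2+\sum_J\max_{k,k'\in J}|h_k-h_{k'}|^2,$$
where $J$ ranges over the dyadic subintervals of $\{1,\dots,N\}$.

**Lemma 4.5.** *Fix $\kappa>0$ and a power of two $N\le n$. Let the centred vectors $X_k$ have one of the following forms.*

*(i) $X_k=G(\omega_{2k-1},\omega_{2k})+G(\omega_{2k},\omega_{2k+1})$, where the $\omega_i$ are i.i.d. and $|G|\le n^\kappa$.*

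*(ii) The $X_k$ are i.i.d. copies of $I(\theta)^{1/2}B(L)+R$. Here $\theta\in\Theta_0$, $|R|\le n^\kappa=o(\sqrt L)$, and $R$ may depend on $B(L)$.*

*Let $\Sigma$ be their long-run covariance. There are a coupling with i.i.d. $\mathcal N(0,\Sigma)$ vectors $\zeta_k$ and an overwhelming event $\Omega$ such that, for every $h$,*
$$E\Big[\Big\{\sum_kh_k\cdot(X_k-\zeta_k)\Big\}^2;\Omega\Big]\le Cn^{5\kappa}\|h\|_*^2.$$
*In case (i), for any $N\le n$, there is also a coupling in which $|\sum_{k\le N}(X_k-\zeta_k)|\le n^{2\kappa}$ is overwhelming.*

*Proof.* See Appendix A.5.

This lemma plays the role of the functional Hungarian construction of Grama and Nussbaum (2002b), which concerns independent scalar variables. Its proof builds on the martingale embedding method of Eldan et al. (2020). Conditioning on alternate blocks is a device of Berkes et al. (2014).

### 4.3 One block

Number the times of a block $1,\dots,\ell$. Call $\theta\in\Theta_0$ *admissible* if $|\theta_t-\theta|\le C_1r$ for $-3K\le t\le\ell$, where $C_1$ is a large constant. Let $\Lambda$ and $\Lambda^Z$ be the log likelihood ratios of $\vartheta$ against the constant $\theta$, for $(y^-,D)$ and for the increments of $Z$ respectively. Define
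$$e_n=\begin{cases}r+\sqrt\ell\,n^{-\beta}&\text{in the full case},\\ r+\sqrt\ell\,(L/n)^\beta+L^{-1}&\text{in the rolling case}.\end{cases}$$

**Proposition 4.1.** *For each $\kappa>0$ and $\theta\in\Theta_0$, there is a coupling $P^\circ_\theta$ of the laws of $(y^-,D)$ and $Z$ under the constant $\theta$, in which $Z$ is independent of $y^-$. It does not depend on $\vartheta$, and whenever $\theta$ is admissible,*
$$E^\circ_\theta\big(e^{\Lambda/2}-e^{\Lambda^Z/2}\big)^2\le Cn^\kappa e_n^2.\tag{3}$$
*For a final incomplete block, the same holds with the bound $Cn^{-\varepsilon}$.*

*Proof.* See Appendix A.6.

**Proposition 4.2.** *Each pilot in Section 3.2, computed from the true data or the true $Z$, is admissible for its block with overwhelming probability.*

*Proof.* See Appendix A.7.

### 4.4 Joining the blocks

Let $H(P,Q)=\|\sqrt p-\sqrt q\|_2$. Marginalization does not increase $H$. The triangle inequality therefore gives, for any component $x$,
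$$E_PH^2\{P(\cdot\mid x),Q(\cdot\mid x)\}\le4H^2(P,Q).\tag{4}$$
We also need a weak form of the Hellinger chain rule of Jayram (2009).

**Lemma 4.6.** *Let $P$ and $Q$ be laws of a finite sequence $(x_0,x_1,\dots)$ that agree on $x_0$. Let $H_j$ be the Hellinger distance between their conditional laws of $x_j$ given its predecessors. Then $\mathrm{TV}(P,Q)\le3(E_P\sum_jH_j^2)^{1/3}$.*

*Proof.* See Appendix A.8.

*Proof of Theorems 3.1 and 3.3.* The law $e^\Lambda P^\circ_\theta$ describes the true data followed by the forward kernel. Under $e^{\Lambda^Z}P^\circ_\theta$, the process $Z$ has its true law, is independent of $y^-$, and is followed by the backward kernel. By (3) and (4), the output of either kernel has the correct conditional law given $y^-$, up to $Cn^\kappa e_n^2$ in mean squared Hellinger distance.

By Lemma 4.1, conditioning on all earlier data instead adds a negligible error. Only boundedly many pilot values are admissible for a given block. Summing over them and using Proposition 4.2, we obtain the same bound with the random pilot in place of $\theta$.

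Now introduce the intermediate experiment consisting of the data on $(0,n_0]$ and independent increments of $Z$ on $[n_0,n]$. Each step of (A1) and (A2) leads into or out of this experiment. Apply Lemma 4.6 to each step, with $x_0$ the part it leaves unchanged.

In a backward step, let $P$ be the target law, so that the pilots are evaluated on variables with their true law. In a forward step, let $P$ be the output law. There, conditioning only on $x_0$ and earlier outputs cannot increase the expected error, by convexity of $H^2$.

In every step $E\sum_jH_j^2\le C\{n^\kappa(n/\ell)e_n^2+n^{-\varepsilon}\}$. Moreover,
$$\frac n\ell e_n^2\le C\begin{cases}n^{1-4a+6\varepsilon}+n^{1-2\beta}&\text{in the full case},\\ n^{1-4a+6\varepsilon}+n^{1-2\beta(1-\gamma)}+n^{1-2a+4\varepsilon-2\gamma}&\text{in the rolling case}.\end{cases}$$
All these exponents are negative. Taking $\kappa$ small gives $\Delta(\mathcal E_n,\mathcal G_n)=O(n^{-c})$ and, under (1), $\Delta(\mathcal R_n,\mathcal G_n)=O(n^{-c})$. The triangle inequality completes the proof. □

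## 5 Illustrative examples

### 5.1 Linear Gaussian state space model

Consider $y_t=\alpha_t+\epsilon_t$ and $\alpha_{t+1}=\mu+0.25(\alpha_t-\mu)+\eta_t$, with normal errors of variances $\sigma^2$ and $2\sigma^2$, as in Awaya and Omori (2018). Let $(\mu,\sigma^2)$ range over a bounded open box with $\sigma^2$ bounded away from zero. Conditions (C1)–(C3) hold with $V=\exp(|\alpha|+|y-\alpha|)$. Since $Ey_t=\mu$ and $\operatorname{Var}y_t=47\sigma^2/15$, (C4) holds with $\psi=(y_t,y_t^2)$.

### 5.2 Realized stochastic volatility model with leverage

The model of Takahashi et al. (2009) can be written
$$y_{1,t}=e^{\alpha_t/2}\epsilon_t,\qquad y_{2,t}=\alpha_t+\xi+\sigma_uu_t,$$
$$\alpha_{t+1}=\mu+\phi(\alpha_t-\mu)+\sigma_\eta\big(\varrho\epsilon_t+\sqrt{1-\varrho^2}\,\eta_t\big),$$
with independent standard normal $\epsilon_t,u_t,\eta_t$. Let $\Theta$ be a bounded open box whose closure satisfies $|\phi|,|\varrho|<1$ and $\sigma_\eta,\sigma_u>0$. Put $\epsilon=y_1e^{-\alpha/2}$ and
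$$V=\exp\{|\alpha|+A|\epsilon|+|y_2-\alpha|\},\qquad A>\sup\sigma_\eta.$$

Condition (C1) follows from positivity and continuity. The conditional mean of the next value of $V$ is at most $C\exp(|\phi||\alpha|+\sigma_\eta|\epsilon|)$, which gives (C2). The parameter derivatives of $\log q_\theta$ are polynomials in $(\alpha,\epsilon,\alpha',y_2')$ with bounded coefficients, which gives (C3).

For (C4), let $x_t=\log y_{1,t}^2$ and $v=\sigma_\eta^2/(1-\phi^2)$. Then
$$Ex_t=\mu+E\log\epsilon_t^2,\quad Ey_{2,t}=\mu+\xi,\quad\operatorname{Cov}(x_t,y_{2,t})=v,\quad\operatorname{Var}y_{2,t}=v+\sigma_u^2,$$
$$\operatorname{Cov}(y_{2,t},y_{2,t+1})=\phi v,\qquad E[\operatorname{sign}(y_{1,t})y_{2,t+1}]=\varrho\sigma_\eta\sqrt{2/\pi}.$$
These equations express $\theta$ as a smooth function of six raw moments on a neighbourhood of the compact closure of their range. That function is Lipschitz on the range, which proves (C4). Theorems 3.1 and 3.3 therefore apply with all six parameters drifting at once.

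## 6 Conclusion

Under (C1)–(C4), inference on a Hölder parameter path of exponent above $1/2$ is asymptotically a white noise problem. Rolling posterior means preserve all of its information in the range (1), and both exponents are sharp over the class.

The results concern gradual change in a correctly specified model. They do not cover abrupt breaks, or the Monte Carlo error in computing the means. The endpoint $\gamma=1/(4\beta+2)$ is left open. The lower limit is proved for means recorded once per turnover, and shorter windows may suffice if every overlapping mean is kept.

## A Proofs

### A.1 Proof of Lemma 4.1

Hairer and Mattingly (2011) show that a kernel satisfying (C2), and a minorization on a sufficiently large sublevel set of $V$, strictly contracts a weighted total variation distance. The weight is $1+c'V$, and both $c'$ and the contraction factor depend only on the drift and minorization constants. By (C1), all our kernels contract the same distance. Existence, uniqueness and (a) follow.

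For (b), set $t=0$. Choose $A$ with $\lambda^{1/16}(1+b/A)<1$. Let $Q_u$ be the kernel into time $u$, and put $F_u=(V+A)/Q_{u+1}(V+A)$. Then $F_u\ge A/(A+b)$ everywhere, and $F_u\ge\lambda^{-1/2}$ outside a sufficiently large set $\mathcal C=\{V\le v\}$. Successive conditioning gives $E\prod_{u=1}^kF_u(w_u)\le C$. Hence the probability of more than $k/8$ visits outside $\mathcal C$ is at most $C\{\lambda^{1/16}(1+b/A)\}^k$.

We now use a swapping argument in the style of van den Berg (1993). Let $c_1\le q_\theta\le1/c_1$ on $\mathcal C^2$. Given the chain, mark the times $u=2,\dots,k$ independently with probabilities
$$c_11_{\mathcal C}(w_{u-1})1_{\mathcal C}(w_u)/q_{\theta_u}(w_{u-1},w_u).$$
At a marked time, the joint density factors into a part before $u$ and a part from $u$ onward.

Take two marked chains $w,w'$ that are conditionally independent given the same $y_{1:k}$. Each has the original law. Except with exponentially small probability, at least $k/2-1$ transitions stay in $\mathcal C$ for both chains. Each of these is marked in both with probability at least $c_1^4$, independently. So a common mark exists except with probability $Ce^{-ck}$.

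Exchanging the two futures at the first common mark preserves the joint conditional law, by the factorization. It turns $(w_{\le0},w_{>k})$ into $(w_{\le0},w'_{>k})$ whenever such a mark exists. The latter pair is conditionally independent. □

### A.2 Proof of Lemma 4.2

By (C2) and (C3), all parameter derivatives of the complete density have locally bounded $L^1$ norms. Sobolev's inequality in the parameters then gives integrable local suprema, which justifies differentiation under the integral.

The first $u$-derivative of the complete log density is a martingale sum, with $L^p$ norm at most $C_p\eta$ by Burkholder's inequality. The second has norm at most $C_p\eta^2$. Hölder's inequality gives, for every event $A$,
$$\int_A|\partial_u^jp_u|\le C_p\eta^jP_u(A)^{1-1/p},\qquad j=1,2.\tag{5}$$
Taking $j=1$ yields $|P_u(A)^{1/p}-P_0(A)^{1/p}|\le C_p\eta$. As $p$ is arbitrary, the assertion about events follows. The ratio $\dot p_0/p_0$ is a conditional expectation of the martingale sum, so it is $O_\prec(\eta)$.

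Let $A=\{|p_1-p_0-\dot p_0|>n^\kappa\eta^2p_0\}$. Taylor's formula and (5) give
$$n^\kappa P_0(A)\le C_p\{P_0(A)+\eta^p\}^{1-1/p}.$$
Thus $P_0(A)\le\max(\eta^p,C_pn^{-\kappa p})$ for every $p$. Taking logarithms finishes the proof. □

### A.3 Proof of Lemma 4.3

By Lemma 4.1, replacing $p(y_t\mid y_{1:t-1})$ by $p^*(y_t\mid y_{t-K:t-1})$ has negligible expected total variation cost. Summing over $t$ proves (a).

For (b), apply Lemma 4.2 to the densities of $y_{t-K:t}$ and $y_{t-K:t-1}$. Move first from $\theta$ to $\theta+h$, with $\eta=C\sqrt K\rho$, and then to $(\theta_u)$, with $\eta=C\sqrt K\tau$.

*Existence of $I$ and the moment assertions.* For $K\le k\le n$, let $U^{(k)}$ be the score defining $I_k$. Its $L^p$ norms under $p^{(k)}$ are $O(\sqrt k)$. By Lemma 4.1 and (F1), the log predictive densities under $p^{(k)}$ and $p^{(K)}$ differ negligibly. This holds at $\theta$ and, by transfer, at $\theta+h$ with $|h|=n^{-j}$, $j\ge1$. Lemma 4.2 then gives
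$$h\cdot(U^{(k)}-U_t)\prec n|h|^2.$$
Since $j$ is arbitrary, $U^{(k)}-U_t$ is negligible.

Truncation at $n$ changes the moments of $U^{(k)}$ negligibly, and after truncation $p^{(k)}$ may be replaced by $P_\theta$. Hence $I_k-E_\theta\bar U_t\bar U_t^\top$ is negligible. Taking $k=n$ and $k=n-1$ shows that $I_n-I_{n-1}$ decays faster than any power. So $I$ exists and $I-I_n$ is negligible. The assertion about $F$ follows because $U^{(n)}$ has conditional mean zero given $y_{t-n:t-1}$ under $p^{(n)}$.

These moment assertions and (F3) give the bounds on $S$ in (d). Parts (a) and (b) then give (2).

*Smoothness.* A derivative of $I_k$ is the expectation of a polynomial in ratios $\partial p/p$, for the densities of $y_{t-k:t}$ and $y_{t-k:t-1}$. Each ratio is a conditional expectation of its complete-data counterpart. By (C3), derivatives of any fixed order therefore grow at most polynomially in $k$. Apply the interpolation inequality $\|F\|_{C^j}\le C\|F\|_{C^0}^{1/2}\|F\|_{C^{2j}}^{1/2}$ to $I_k-I_{k-1}$ on closed balls in $\Theta$. It shows that all derivatives converge locally uniformly.

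*Positivity.* Suppose $v^\top I(\theta)v=0$ for a unit vector $v$. Then $v\cdot U_t$ is negligible, so $v\cdot S\prec1$ for $k=n$. The sample average $\bar\psi$ satisfies $\bar\psi-m(\theta)\prec n^{-1/2}$ by (F3). With $h=n^{-3}v$, (2) gives
$$m(\theta+h)-m(\theta)=E_\theta\big[\{\bar\psi-m(\theta)\}(p_{\theta+h}/p_\theta-1)\big]=o(n^{-3}).$$
Exceptional events contribute negligibly, by transfer and the Cauchy–Schwarz inequality under both laws. This contradicts (C4). □

### A.4 Proof of Lemma 4.4

Fix a small $\kappa>0$. Put $\rho=n^\kappa L^{-1/2}$ and $Q(h)=h\cdot S-\frac L2h^\top I(\theta)h$. We first show that, for each $|h|\le\rho$, the event
$$A_h=\big\{|\log(\tilde p_{\theta+h}/\tilde p_\theta)-Q(h)|>n^{7\kappa}L^{-1/2}\big\}$$
has negligible probability under both $P_\theta$ and $P_{\theta+h}$.

Write the log ratio of the $t$th factors as $z_t=h\cdot U_t+R_t$. The event $\Omega_t=\{|U_t|\le n^\kappa,\ |R_t|\le n^\kappa\rho^2\}$ involves only $K+1$ observations. By Lemma 4.3(b) and transfer, it is overwhelming under both laws.

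Under $p_\theta^*$ we have $Ee^{z_t}=1$. The part of this expectation outside $\Omega_t$ is negligible, since the two densities of $y_{t-K:t-1}$ have ratio in $[1/2,2]$ with overwhelming probability. Expanding the exponential and using Lemma 4.3(c), we get
$$E_\theta[R_t;\Omega_t]=-\tfrac12h^\top I(\theta)h+O(n^{3\kappa}\rho^3).$$
The two laws of $y_{t-K:t}$ are within $Cn^\kappa\rho$ in total variation, so the same formula holds under $P_{\theta+h}$. Summing by (F3) proves the claim, because $Ln^{3\kappa}\rho^3=n^{6\kappa}L^{-1/2}$.

By (C4) and (F3), the minimum distance estimator $\tilde\theta$ based on $\bar\psi$ has error $O_\prec(L^{-1/2})$, uniformly over $\Theta$. By Fubini's theorem, each of the following has negligible expectation under $\tilde p_\theta$, and is therefore negligible:
$$\int_\Theta\frac{|p_{\theta'}-\tilde p_{\theta'}|}{\tilde p_\theta}d\theta',\qquad 1_{\{|\tilde\theta-\theta|\le\rho/2\}}\int_{|\theta'-\theta|>\rho}\frac{\tilde p_{\theta'}}{\tilde p_\theta}d\theta',\qquad\int_{|h|\le\rho}1_{A_h}\Big(1+\frac{\tilde p_{\theta+h}}{\tilde p_\theta}\Big)dh.$$

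Now $\int e^Q\asymp L^{-d/2}\max e^Q$ and $\max e^Q\ge1$. The Gaussian density proportional to $e^Q$ has mean $\{LI(\theta)\}^{-1}S\prec L^{-1/2}$, so its mass outside $|h|\le\rho$ is negligible. On that ball the prior is constant up to a factor $1+O(\rho)$.

The posterior of $h$ thus equals this Gaussian density times $1+O(n^{7\kappa}L^{-1/2})$ on the ball, apart from a negligible error in $L^1$. The two means differ by $O(n^{8\kappa}/L)$. Rounding adds $O(1/L)$, and $\kappa$ is arbitrary. □

### A.5 Proof of Lemma 4.5

Matrix norms below are Hilbert–Schmidt norms, and $+$ denotes the pseudoinverse.

*Step 1: a martingale bound.* Let $M_1,\dots,M_N$ be orthogonal continuous martingales starting at zero, with $d\langle M_k\rangle=v_k(u)\,du$. Suppose that, for each $u$, the $v_k(u)$ are identically distributed and 1-dependent, with mean $\bar v(u)$. Put
$$\chi(u)=E|(\bar v^+)^{1/2}(v_1-\bar v)|^2.$$
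We construct independent Gaussian martingales $\bar M_k$, each with bracket $\bar v\,du$, such that at the terminal time
$$E\Big\{\sum_kh_k\cdot(M_k-\bar M_k)\Big\}^2\le27\|h\|_*^2\int\chi(u)\,du.\tag{6}$$

Fix $u$, and let $A=\operatorname{diag}(v_k)$ and $\bar A=\operatorname{diag}(\bar v)$. Let $\varphi_1,\dots,\varphi_N$ be the orthonormal Haar basis, ordered from coarse to fine. In this basis, $A-\bar A$ has blocks $\sum_k\varphi_i(k)\varphi_j(k)(v_k-\bar v)$. Let $W$ retain the blocks with $i>j$ and half of each diagonal block, so that $W+W^\top=A-\bar A$.

Set $F=W\bar A^+$. The range of $v_k$ lies in that of $\bar v$ almost surely, so $F\bar A=W$ and
$$(\mathrm{Id}+F)\bar A(\mathrm{Id}+F)^\top=A+F\bar AF^\top.$$
Given $A$, there are therefore jointly Gaussian vectors $\bar x,x,x'$, with covariances $\bar A$, $A$ and $F\bar AF^\top$, such that $(\mathrm{Id}+F)\bar x=x+x'$. Since $x-\bar x=F\bar x-x'$,
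$$\operatorname{Var}\{h\cdot(x-\bar x)\}\le4h^\top W\bar A^+W^\top h=4\sum_j\Big|(\bar v^+)^{1/2}\sum_k\varphi_j(k)(v_k-\bar v)h_k^{(j)}\Big|^2.$$
Here $h^{(j)}=\frac12\hat h_j\varphi_j+\sum_{i>j}\hat h_i\varphi_i$, and the $\hat h_i$ are the Haar coefficients of $h$.

For $j\ge2$, consider $h^{(j)}$ on the support of $\varphi_j$. It is $h$ minus the average of two means of $h$, one over that support and one over the relevant half. It is thus bounded by the oscillation of $h$ there. Also $|h^{(1)}_k|\le\frac32\max|h_k|$. By 1-dependence, the expectation of the last display is at most $27\chi(u)\|h\|_*^2$.

Let $A_1=\operatorname{Cov}(\bar x,x)$, chosen measurably in $A$. With an independent Brownian motion $B'$, define
$$d\bar M=A_1A^+dM+(\bar A-A_1A^+A_1^\top)^{1/2}dB'.$$
The bracket of $(M,\bar M)$ has the covariance of $(x,\bar x)$ as its density. Lévy's theorem shows that $\bar M$ is Gaussian, and the Itô isometry gives (6).

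If $\operatorname{tr}v_k\le1$, then $\chi\le E\operatorname{tr}(\bar v^+v_1^2)\le\operatorname{tr}(\bar v^+\bar v)\le d$.

*Step 2: embedding.* Let vectors $\xi_k$ be conditionally independent and conditionally centred, with $\|\xi_k\|_p\le C_pn^\kappa$ for every $p$. Generate each from its conditional law using the endpoint of its own Brownian motion. Its conditional expectations along that motion form a continuous martingale.

Change time by the trace of the bracket. Then $\operatorname{tr}v_k\le1$, and conditional independence makes the resulting martingales orthogonal in their joint filtration. By the Burkholder–Davis–Gundy inequality, their stopping times have $L^p$ norms $O(n^{2\kappa})$. So all of them have reached $\xi_k$ by time $n^{3\kappa}$ with overwhelming probability. Stopping at that time changes covariances negligibly.

*Step 3: case (i).* Put $G_1(x)=EG(x,\omega_1)$ and $G_2(x)=EG(\omega_1,x)$. Then
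$$X_k=(G_1+G_2)(\omega_{2k-1})+\{X_k-E(X_k\mid\omega_1,\omega_3,\dots)\}+\{G_2(\omega_{2k+1})-G_2(\omega_{2k-1})\}.$$
By summation by parts, the last terms contribute variance at most $Cn^{2\kappa}\|h\|_*^2$. Indeed, distinct adjacent pairs have distinct smallest dyadic intervals containing them.

Embed the first terms by Step 2, reveal the odd $\omega_i$, and then embed the second terms. The brackets are identically distributed and 1-dependent, and $\int\chi\le2dn^{3\kappa}$. Apply (6), and adjust the Gaussian covariance negligibly to $\Sigma$.

*Step 4: case (ii).* We may assume that $R$ depends on $B$ only through $B(L)$. Let $M(u)=E(X\mid B(u'),u'\le u)$ for $u\le L-1$. Differentiating the heat kernel gives
$$dM=\{I(\theta)^{1/2}+\sigma_u\}dB,\qquad|\sigma_u|\le Cn^\kappa(L-u)^{-1/2},\qquad E\sigma_u=\sigma_0=o(1).$$
Thus $\bar v\ge c\,\mathrm{Id}$ and $\chi(u)\le Cn^{4\kappa}/(L-u)$. Embed the remainder $X-M(L-1)$ by Step 2. In total $\int\chi\le C(n^{4\kappa}\log n+n^{3\kappa})$, and we conclude as in Step 3.

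*Step 5: the unweighted sum.* In case (i), put $v=\sum_kv_k$ and $v_0=Ev$. Write $d\sum_kM_k=v^{1/2}dB$, and compare it with $v_0^{1/2}dB$. For positive definite matrices, $|P^{1/2}-Q^{1/2}|\le|Q^{-1/2}(P-Q)|$, as is seen by taking entries between their eigenbases. Hence
$$|v^{1/2}-v_0^{1/2}|\le2\sqrt d+\Big|\sum_k(v_0+\mathrm{Id})^{-1/2}(v_k-\bar v)\Big|.$$
The summands are bounded, centred and 1-dependent, and their second moments sum to at most $d$. Rosenthal's inequality, applied to odd and even $k$ separately, bounds every moment of the right side. The Burkholder–Davis–Gundy inequality then gives a coupling error $O_\prec(n^{3\kappa/2})$. The telescoping terms add at most $2n^\kappa$. □

### A.6 Proof of Proposition 4.1

We work under the constant parameter $\theta$, with $\kappa$ small. Since $\ell r^2\asymp n^{-2\varepsilon}$, transfer applies to the entire block, and $\Lambda,\Lambda^Z\prec n^{-\varepsilon}$. The independent coupling therefore suffices for an incomplete block.

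*Full case.* Call $((4k-2)K,(4k+2)K]$, $k\ge1$, the $k$th period. If it lies inside the block, let $h_k$ be $\theta_t-\theta$ at its endpoint. Only $O(K)$ times of the block are left uncovered. Lemma 4.3(a),(b) and (F3) give
$$\Lambda=\sum_kh_k\cdot\sum_{t\in\text{period }k}U_t-c_*+O_\prec(e_n).\tag{7}$$

Replace the segments of the chain on $((2i-1)K,2iK]$, $i\ge0$, by independent stationary segments, and join them by Markov bridges. By Lemma 4.1(a), this can be done without changing $y^-$, and with negligible probability of any change up to time $n$.

Let $\omega_i$ consist of segment $i$ and the uniform variable generating the next bridge. Truncate the $U_t$ at $n^{\kappa/2}$ and centre them. The period sums then have form (i) of Lemma 4.5. They involve only $\omega_1,\omega_2,\dots$, so the coupled Gaussians $\zeta_k$ can be taken independent of $y^-$. By Lemma 4.3(c), a negligible adjustment makes their covariance $4KI(\theta)$.

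*Rolling case.* Now the periods have length $s$, each containing one window, and $h_k$ is again the endpoint value. Put $\rho_1=\sqrt L\{r^2+(L/n)^\beta\}$. By Lemma 4.3 and (F3), the log likelihood ratio of the observations in one window is
$$\Lambda^y=h_k\cdot S-c_*+O_\prec(\rho_1).$$

Let $X=E(\bar S\mid T)$. Lemma 4.4 and (F2) give $\bar S-X\prec1$. The likelihood ratio of $T$ is $E(e^{\Lambda^y}\mid T)$. Exceptional events contribute negligibly to it, since they are negligible under both laws. Because $E(\bar S-X\mid T)=0$, the term linear in $\bar S-X$ vanishes when the exponential is expanded. As $r^2\le\rho_1$, we obtain
$$\log E(e^{\Lambda^y}\mid T)=h_k\cdot X-c_*+O_\prec(\rho_1).$$
The windows are independent up to negligible error. By (F1) and (F3),
$$\Lambda=\sum_kh_k\cdot X_k-c_*+O_\prec(e_n),\tag{8}$$
and we may treat the $X_k$ as i.i.d. Lemma 4.3(d) gives
$$\operatorname{Cov}X=\operatorname{Cov}\bar S-\operatorname{Cov}(\bar S-X)=sI(\theta)+O(n^\kappa).$$

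Apply the last assertion of Lemma 4.5 inside a window, using the construction of the full case. It couples $S$, and hence $X$, within $n^{3\kappa}$ of $I(\theta)^{1/2}B(L)$ on an overwhelming event. After truncating and centring the difference, case (ii) applies with $4\kappa$ in place of $\kappa$.

The resulting Gaussians are $\Sigma^{1/2}z_k$, with $z_k$ standard normal and $\Sigma=sI(\theta)+O(n^\kappa)$. Replace them by $\zeta_k=\{sI(\theta)\}^{1/2}z_k$. The square roots differ by $O(n^\kappa L^{-1/2})$, so the change in the weighted sum has variance at most
$$C(\ell/s)r^2n^{2\kappa}/L\le Cn^{2\kappa}L^{-2}.$$

*Both cases.* In applying Lemma 4.5, pad $(h_k)$ with zeros to the next power of two. At dyadic depth $j$, every oscillation is at most $Cr2^{-j\beta}$, except for at most one that is $O(r)$. Since $2\beta>1$, we have $\|h\|_*^2\le Cr^2\log n$.

As $D\Gamma^\top D\Gamma=I$, we can draw a Brownian motion whose increment over period $k$, multiplied by $D\Gamma(\theta)^\top$, is $\zeta_k$. Adding the drift $\Gamma(\theta)$ defines $Z$ and $P^\circ_\theta$. Nothing in this construction depends on $\vartheta$.

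Let $\Lambda'$ be the log likelihood ratio for the additional drift equal to $D\Gamma(\theta)h_k$ on period $k$ and zero elsewhere. It equals $\sum_kh_k\cdot\zeta_k$ minus a constant. By Taylor's formula, this drift is within $C\sqrt Ke_n$ in $L^2$ of the true additional drift. Hence $\|e^{\Lambda'/2}-e^{\Lambda^Z/2}\|_2\le C\sqrt Ke_n$.

By (7) or (8) and Lemma 4.5, there is an overwhelming event $\Omega$ on which $|\Lambda|,|\Lambda'|\le1$, with
$$E[(\Lambda-\Lambda'-c_*)^2;\Omega]\le Cn^{C\kappa}e_n^2.$$
In particular $c_*$ is bounded. Both likelihood ratios have negligible integral over $\Omega^c$, so $\|e^{\Lambda/2}-e^{c_*/2}e^{\Lambda'/2}\|_2\le Cn^{C\kappa}e_n$. Since $e^{\Lambda/2}$ and $e^{\Lambda'/2}$ have norm one, $|1-e^{c_*/2}|$ obeys the same bound. The triangle inequality and a change of $\kappa$ give (3). □

### A.7 Proof of Proposition 4.2

Since $n_0(n_0/n)^{2\beta}\le Cn^{-\varepsilon}$, transfer reduces the two data-based pilots to the case of a constant parameter. There, (F3) and Lemma 4.4 show that the averages are within $O_\prec(n_0^{-1/2})$ of their means. We have $n_0^{-1/2}\le Cn^{-\varepsilon/2}r$ and $(n_0/n)^\beta\le Cr$. In the full case, the conclusion now follows from (C4).

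In the rolling case we must invert $\mu_L(\theta)=E_\theta T$. For $|h|\le n^{-3}$, equation (2) gives
$$\mu_L(\theta+h)-\mu_L(\theta)=E_\theta[(T-\theta)\bar S^\top]h+O(n^{-4}).$$
The matrix on the right is $\mathrm{Id}+o(1)$, by Lemmas 4.3(d) and 4.4. Summing along a segment in $\Theta_0$, we find
$$|\mu_L(\theta)-\mu_L(\theta')|\ge\tfrac12|\theta-\theta'|-C/n,$$
which suffices.

For the Gaussian pilot, use a normal tail bound and the fact that a smooth embedding is bi-Lipschitz on a compact set. Rounding adds at most $r$ in each case. □

### A.8 Proof of Lemma 4.6

Let $e=E_P\sum_jH_j^2$. We may assume $0<e<1$, and we put $u=e^{2/3}$. Define $Q'$ to use the kernels of $Q$ as long as $\sum_{i\le j}H_i^2\le u$, and those of $P$ afterwards.

Backward induction shows that the Hellinger affinity of $P$ and $Q'$ is at least $1-u/2$. Thus $\mathrm{TV}(P,Q')\le\sqrt u$. Moreover,
$$\mathrm{TV}(Q',Q)\le Q'\Big(\sum_jH_j^2>u\Big)\le e/u+\sqrt u.$$
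Adding the two bounds proves the lemma. □

### A.9 Proof of Theorem 3.2(a)

We accumulate small differences in Bayes risk over independent segments, a method used by Ray and Schmidt-Hieber (2018).

Take a trivial state and $y_t=(x_t,\tau_t)$. Let $\tau_t$ be uniform on $\{1,2\}$ and $x_t\mid\tau_t\sim\mathcal N(\theta_t,1/\tau_t)$, independently over $t$. Let $\Theta=(-2,2)$ and $\Theta_0=[-1,1]$. The assumptions hold with $V=e^{|x|}$ and $\psi=x$.

For window $i$, put $\Pi_i=\sum\tau_t$ and $\bar x_i=\sum\tau_tx_t/\Pi_i$. The posterior is $\mathcal N(\bar x_i,1/\Pi_i)$ truncated to $\Theta$, so its mean differs negligibly from $\bar x_i$. The density of $\bar x_i$ is $O(\sqrt L)$. With overwhelming probability, therefore, every $T_i$ equals the rounded $\bar x_i$.

Divide time into $N\asymp n^{1/(2\beta+1)}$ segments of a common length $w\asymp n^{2a}$ that is a multiple of $s$. On segment $k$, let the path be $h\sigma_k$ times a trapezoid that vanishes at both ends and equals one on the middle third. Set the path to zero on any remaining times. Here the $\sigma_k$ are independent fair bits and $h=cw^{-1/2}$. For small $c$, all these paths belong to $\mathcal F_\beta$.

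Let $T^+$ reveal all observations in a segment, except that each window within the middle third is replaced by its $\bar x_i$. The $T^+$ of all segments, with the remaining observations, determine every $\bar x_i$. It suffices to bound the deficiency of this richer experiment.

In one segment, the log likelihood ratio of $\sigma=1$ against $\sigma=0$ is
$$\Lambda=(\text{a function of }T^+)+h\sum_i\Pi_i(\bar x_i-h/2),$$
with order $w/L$ terms in the sum. Work under $\sigma=0$, and let $\Lambda'$ be a conditionally independent copy given $T^+$.

The event $1\le\sqrt L|\bar x_i|\le2$ has probability bounded below. On it, the conditional law of $\Pi_i$ has density bounded below with respect to its unconditional law, because $L\le\Pi_i\le2L$. Hence $\operatorname{Var}(\Pi_i\mid\bar x_i)\ge cL$ there. The summands of $\Lambda-\Lambda'$ are independent and centred, with $L^4$ norms $O(h)$. It follows that
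$$E_0(\Lambda-\Lambda')^2\ge c/L,\qquad E_0(\Lambda-\Lambda')^4\le C/L^2.$$
Also $E_0\Lambda^2\le C$. By the Cauchy–Schwarz inequality, the lower bound persists, with a smaller constant, on $\{|\Lambda|,|\Lambda'|\le A\}$ for a large fixed $A$.

The full posterior mean of $\sigma$ is $p=e^\Lambda/(1+e^\Lambda)$, whose derivative in $\Lambda$ is bounded below on $[-A,A]$. Thus $E_0\operatorname{Var}_0(p\mid T^+)\ge c/L$. Let $R$ and $R^+$ be the squared error Bayes risks for $\sigma$ from the segment's data and from $T^+$. Then
$$R^+-R=E\{p-E(p\mid T^+)\}^2\ge\tfrac12E_0\operatorname{Var}_0(p\mid T^+)\ge c/L.$$

Finally, for estimates $\hat\sigma_k\in[0,1]$, take the loss to be the indicator of
$$\sum_k(\hat\sigma_k-\sigma_k)^2>N(R+R^+)/2.$$
With the full data, Hoeffding's inequality bounds the Bayes risk by $e^{-cN/L^2}$.

Given all the $T_k^+$, the bits are independent. For any estimator based on them, the conditional mean of the sum is at least $\sum_k\operatorname{Var}(\sigma_k\mid T_k^+)$. This is itself a sum of independent bounded variables, with mean $NR^+$. Two applications of Hoeffding's inequality give Bayes risk at least $1-2e^{-cN/L^2}$.

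When $\gamma<1/(4\beta+2)$, we have $N/L^2\to\infty$. The difference of the Bayes risks is a lower bound for the deficiency, and it tends to one. □
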